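# Quadratic monotonicity or the curse of dimensionality: a dichotomy for solving fully-coupled FBSDEs through deep learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep learning methods for forward-backward stochastic differential equations (FBSDEs) minimize a terminal loss and take a small loss as evidence of a small error. In this paper, we determine when this inference is valid uniformly in the dimension. For every class of fully-coupled FBSDEs defined by convex, dimension-free conditions on the derivatives of the coefficients, it is valid if and only if a quadratic monotonicity condition holds. This condition is a differential inequality for one matrix of fixed size. When it fails for a class of Lipschitz type, nondegenerate noise does not help: there are uniquely solvable, uniformly elliptic equations of dimension proportional to $N$ for which a loss of $e^{-cN}$ comes with an error of order one per coordinate. For the standard Lipschitz and one-sided bounds we find the critical time horizon in closed form, and we justify the three algorithms of Ji, Peng, Peng and Zhang up to that horizon.

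**Keywords** deep learning · fully-coupled FBSDEs · curse of dimensionality · monotonicity condition · a posteriori estimate

## 1 Introduction

A backward stochastic differential equation with Lipschitz coefficients has a unique solution on every time interval, by the theorem of Pardoux and Peng [1]. This is no longer true once the backward and forward equations are coupled, as they are in the Hamiltonian systems of stochastic control. We study the fully-coupled FBSDE

$$
\begin{cases}
X_t=X_0+\int_0^t b(s,X_s,Y_s,Z_s)\,ds+\int_0^t\sigma(s,X_s,Y_s,Z_s)\,dW_s,\\[2pt]
Y_t=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s,
\end{cases}\tag{1.1}
$$

when both $X$ and $Y$ have high dimension.

Three classical methods give sufficient conditions for solving (1.1). Contraction arguments need a short horizon or weak coupling [2, 3]. The four step scheme needs Markovian coefficients and nondegenerate noise [4, 5]. The method of continuation needs a monotonicity condition [6, 7], which Yong [8] generalized to time-dependent quadratic forms called bridges. Ma, Wu, Zhang and Zhang [9] unified these methods in dimension one through dominating ODEs. Multidimensional sufficient conditions of that kind were given in [10].

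In high dimension, E, Han and Jentzen [11] proposed to run the backward equation forward from a control $v=(Y_0,Z)$, to represent $Z$ by neural networks, and to minimize the terminal loss

$$J(v)=\mathbb E|Y^v_T-g(X^v_T)|^2 .$$

The underlying control problem appears in [12, 13]. Ji, Peng, Peng and Zhang [14] developed three such algorithms for (1.1). They based two on monotonicity and the third on a Picard iteration over a short horizon. They also suggested that a small loss indicates a small error even without these assumptions.

The estimate "squared error $\le C\,\times$ loss" is known for decoupled equations [15], under weak coupling conditions [16, 17], and under Peng–Wu monotonicity [18, 19]. Failures under strong coupling were observed numerically in [20]. Recently, Bender and Flierl [21] obtained an estimate under strong coupling for scalar $Y$, elliptic $\sigma$ and a smooth decoupling field. These results give sufficient conditions. They do not say what is needed for $C$ to stay bounded as the dimension grows.

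In this paper, we answer that question for all classes of equations defined by convex conditions on the derivatives that are stable under products, rotations and reflections of the noise.

1. The loss controls the error with a dimension-free constant if and only if the class satisfies a quadratic monotonicity condition (Theorem 4). This condition is already forced by uniqueness for the Markovian equations near the class. Every such well-posedness theorem therefore rests on Itô's formula for one deterministic quadratic form.
2. For classes of Lipschitz type with $\sigma$ independent of $z$, failure of the condition makes the constant at least exponential in the dimension. This holds even among uniformly elliptic, uniquely solvable equations near the class (Theorem 5).
3. Under the Lipschitz and one-sided bounds used in [3, 14], the condition holds exactly when $T<T^*$, where $T^*$ is an explicit integral (Theorem 6). All three algorithms of [14] have dimension-free error estimates in this whole range (Propositions 7 and 8).

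The sufficiency proof follows [6, 7, 8]. The main work is the converse. That quadratic certificates can become exact in large dimension is known from the lossless S-procedure [22] and from Gram matrix methods in optimization [23], and our duality step is of the type in [24]. The new step is to turn the dual object into an exact solution of a Markovian FBSDE, by letting the Brownian motion rotate the state.

The paper is organized as follows. Section 2 defines the classes and the monotonicity condition. Section 3 proves the main theorems, Section 4 treats the algorithms, and Section 5 gives examples.

## 2 Preliminaries on classes of FBSDEs

Fix $T>0$ and integers $n,m,d\ge1$, and put $\ell=n+m$. Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. The dimension is measured by an integer $N$, called the *level*. At level $N$,

$$x\in\mathbb R^{n\times N},\qquad y\in\mathbb R^{m\times N},\qquad z=(z^1,\dots,z^d),\quad z^j\in\mathbb R^{m\times N}.$$

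The case $n=m=1$ is the usual one with $X,Y\in\mathbb R^N$. We use the Frobenius norm and inner product for these variables, and the operator norm for linear maps between them. With a semicolon for vertical stacking, write

$$\theta=(x,y,z),\quad F=(f,b,\sigma),\quad \xi=(x;y),\quad \eta=(b;-f),\quad \zeta^j=(\sigma^j;z^j).$$

Then (1.1) reads $d\xi_t=\eta_t\,dt+\sum_j\zeta^j_t\,dW^j_t$, with $X_0$ given and $Y_T=g(X_T)$. Solutions are adapted triples $\Theta=(X,Y,Z)$ with

$$\|\Theta\|^2=\mathbb E\sup_{t\le T}|\xi_t|^2+\mathbb E\int_0^T|Z_t|^2dt<\infty .$$

A *control* $v=(Y_0,Z)$ consists of a constant and a square-integrable progressive process. We denote by $\Theta^v$ the triple obtained by solving both equations forward.

**Assumption 1.** $\mathcal H=(\mathcal A_N,\mathcal G_N)_{N\ge1}$, where $\mathcal A_N$ is a nonempty closed convex set of linear maps $\theta\mapsto F$ at level $N$, and $\mathcal G_N$ is such a set of linear maps $x\mapsto y$. All these maps have norm at most $L$. Moreover:

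(i) If $A\in\mathcal A_N$ and $A'\in\mathcal A_{N'}$, then $A\oplus A'$, acting on two blocks of columns, lies in $\mathcal A_{N+N'}$. The same holds for $\mathcal G$.

(ii) If $A\in\mathcal A_N$ and $O$ is an orthogonal $N\times N$ matrix, then $A^O:\theta\mapsto A(\theta O^\top)O$ lies in $\mathcal A_N$. The same holds for $\mathcal G$.

(iii) For each $j$, $\mathcal A_N$ is invariant under changing the signs of both $z^j$ and $\sigma^j$.

Thus the conditions survive placing two systems side by side, rotating coordinates, and replacing $W^j$ by $-W^j$. Euclidean Lipschitz bounds, one-sided bounds, the monotonicity conditions of [6, 7], and their combinations all have these properties. Assumption 1 is in force throughout.

An FBSDE *belongs to* $\mathcal H$ if the following hold at some level $N$:

- $F$ is progressive, $g$ is $\mathcal F_T$-measurable, and $F(\cdot,0)$ and $g(0)$ are square integrable.
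- $F(t,\omega,\cdot)$ and $g(\omega,\cdot)$ are Lipschitz, with Jacobians in $\mathcal A_N$ and $\mathcal G_N$ almost everywhere.

By mollification and convexity, each increment $F(t,\theta)-F(t,\theta')$ then equals $A(\theta-\theta')$ for some $A\in\mathcal A_N$, and similarly for $g$. The equation is *Markovian* if $F$ and $g$ are deterministic. We write $\mathcal H_\varepsilon$ for the class formed by the closed $\varepsilon$-neighbourhoods of $\mathcal A_N$ and $\mathcal G_N$. It also satisfies Assumption 1.

Averaging an element of $\mathcal A_1$ over all sign changes in (iii) gives an element $A_0\in\mathcal A_1$ of the form

$$\eta=K\xi,\qquad \sigma^j=E_jz^j.\tag{2.1}$$

We fix $A_0$ and some $G_0\in\mathcal G_1$. Acting column by column, they belong to the class at every level.

**Assumption 2 (quadratic monotonicity).** There is a $C^1$ curve $P$ of symmetric $\ell\times\ell$ matrices on $[0,T]$ with the following properties. For all $N$, $t$, $\theta$, $A\in\mathcal A_N$ and $G\in\mathcal G_N$, with $F=A\theta$,

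$$\langle P'(t)\xi,\xi\rangle+2\langle P(t)\xi,\eta\rangle+\sum_j\langle P(t)\zeta^j,\zeta^j\rangle\ge|\theta|^2,\tag{2.2}$$

$$\langle P(T)(x;Gx),(x;Gx)\rangle\le-|x|^2,\qquad \langle P(0)(0;y),(0;y)\rangle\ge|y|^2.\tag{2.3}$$

For $n=m=1$ the unknown is a $2\times2$ matrix, whatever the dimension. The condition of [6] corresponds to $\langle P\xi,\xi\rangle=|y|^2-c\langle x,y\rangle$ with $c$ large. If $P$ works for $\mathcal H$, then $2P$ works for $\mathcal H_\varepsilon$ when $\varepsilon$ is small.

## 3 The optimal control problem in high dimension

### 3.1 Case 1: Quadratic monotonicity holds

**Proposition 1.** *Let Assumption 2 hold. Then every FBSDE in $\mathcal H$ has a unique solution $\Theta$. Let $\tilde\Theta$ have finite norm, start from the same $X_0$, and follow the dynamics with coefficients $F(t,\tilde\Theta_t)+r_t$. Then*

$$\|\tilde\Theta-\Theta\|^2\le C\Big(\mathbb E|\tilde Y_T-g(\tilde X_T)|^2+\mathbb E\int_0^T|r_t|^2dt\Big),\tag{3.1}$$

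*where $C$ depends only on $L$, $T$ and $\sup_t\|P(t)\|$.*

*Proof.* **Step 1: the estimate.** Let $\Theta$ be any solution. Put $\delta\Theta=\tilde\Theta-\Theta$ and $\gamma=\tilde Y_T-g(\tilde X_T)$. By (2.2) and Young's inequality, the Itô drift of $\langle P(t)\delta\xi_t,\delta\xi_t\rangle$ is at least $\frac12|\delta\Theta_t|^2-C|r_t|^2$. By (2.3), its initial value is at least $|\delta Y_0|^2$ and its terminal value is at most $C|\gamma|^2$. Hence

$$|\delta Y_0|^2+\tfrac12\,\mathbb E\int_0^T|\delta\Theta_t|^2dt\le C\,\mathbb E\Big(|\gamma|^2+\int_0^T|r_t|^2dt\Big).$$

Doob's inequality gives (3.1), and uniqueness follows.

**Step 2: a solvable equation.** Consider the coefficients $A_0\theta+r_t$ and $G_0x+\gamma$, with $r$ and $\gamma$ square integrable. Put $\Pi_t=(-G_0,\ I_m)e^{(T-t)K}$.

By (2.2) with $z=0$, the form $P$ increases along solutions of $\xi'=K\xi$. By (2.3), $P(t)$ is therefore negative definite on $\ker\Pi_t$. By (2.2) with $\xi=0$, it is positive definite on each subspace $\{(E_jz;z)\}$. Thus the square matrices $z\mapsto\Pi_t(E_jz;z)$ are invertible, with inverses bounded in $t$. In the same way, (2.3) shows that $y\mapsto\Pi_0(0;y)$ is invertible.

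Let $\bar\eta$ and $\bar\sigma$ be the parts of $r$. For any control,

$$Y_T-G_0X_T=\Pi_0\xi_0+\int_0^T\Pi_t\bar\eta_t\,dt+\sum_j\int_0^T\Pi_t(E_jZ^j_t+\bar\sigma^j_t;Z^j_t)\,dW^j_t .$$

The martingale representation of $\gamma-\int_0^T\Pi_t\bar\eta_t\,dt$ now gives $Y_0$ and $Z$ for which this equals $\gamma$.

**Step 3: continuation.** By convexity, $F^\lambda=(1-\lambda)A_0\theta+\lambda F$ and $g^\lambda=(1-\lambda)G_0x+\lambda g$ belong to $\mathcal H$. Suppose that the equation $(F^\lambda+r,\,g^\lambda+\gamma)$ is solvable for all $(r,\gamma)$. Map a triple $\Theta$ to the solution with data

$$r+(\lambda'-\lambda)(F(\Theta)-A_0\Theta),\qquad \gamma+(\lambda'-\lambda)(g(X_T)-G_0X_T).$$

By (3.1), this map is a contraction when $|\lambda'-\lambda|$ is below a constant independent of $\lambda$. Its fixed point solves the equation for $\lambda'$. Finitely many steps lead from $0$ to $1$. ∎

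### 3.2 Case 2: Quadratic monotonicity fails

A *configuration* is a tuple $c=(\xi,\eta,\zeta^1,\dots,\zeta^d)$ of $\ell\times N$ matrices, or equivalently a pair $(\theta,F)$. Its *defect* is $e(c)=\min_{A\in\mathcal A_N}|F-A\theta|$. Its *Gram data* are the $\ell\times\ell$ matrices

$$\Sigma=\xi\xi^\top,\qquad D=\xi\eta^\top+\eta\xi^\top+\sum_j\zeta^j(\zeta^j)^\top .$$

The left side of (2.2) equals $\langle P',\Sigma\rangle+\langle P,D\rangle$. Rotations and sign changes preserve the defect and the Gram data. When configurations are placed side by side, Gram data add and squared defects are subadditive.

Since $|\eta|\le L|\theta|+e(c)$, we also have, with $C_0=2L^2+2$,

$$\operatorname{tr}D+C_0\operatorname{tr}\Sigma\ge\tfrac12|\theta|^2-e(c)^2.\tag{3.2}$$

We first obtain a curve of Gram matrices and then realize it by a process.

**Proposition 2.** *Suppose that Assumption 2 fails, and let $\varepsilon\in(0,1)$. There is a smooth curve $S$ of positive definite $\ell\times\ell$ matrices on $[0,T]$, with $\operatorname{tr}S\ge1$, such that:*

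*(i) the upper left $n\times n$ block of $S(0)$ has trace at most $\varepsilon^2$;*

*(ii) $S(T)=\xi\xi^\top$ for some $\xi=(x;y)$ and $G\in\mathcal G_N$, at some level $N$, with $|y-Gx|\le\varepsilon|\xi|$;*

*(iii) for each $t$, $(S(t),S'(t))$ are the Gram data of a configuration of defect at most $\varepsilon$.*

*Proof.* **Step 1: duality.** Taking all levels together, define:

- $\mathcal K$, the closure of the set of Gram data of configurations with $e(c)=0$ and $|\theta|=1$;
- $\mathcal K_T$, the closure of the set of $\xi\xi^\top$ with $\xi=(x;Gx)$, $G\in\mathcal G_N$ and $|x|=1$;
- $\mathcal K_0$, the set of $\xi\xi^\top$ with $\xi=(0;y)$ and $|y|=1$.

These sets are compact. They are convex because $\sqrt s\,c$ and $\sqrt{1-s}\,c'$ can be placed side by side. By (3.2), $0\notin\mathcal K$, so $\mathcal C=\mathbb R_+\mathcal K$ is a closed convex cone.

Each $C^1$ curve $P$ defines a continuous function on the disjoint union of $[0,T]\times\mathcal K$, $\mathcal K_T$ and $\mathcal K_0$. On these three pieces it equals

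$$\langle P'(t),\Sigma\rangle+\langle P(t),D\rangle,\qquad-\langle P(T),\Sigma\rangle,\qquad\langle P(0),\Sigma\rangle .$$

None of these functions is strictly positive, since otherwise a multiple of $P$ would satisfy Assumption 2. They form a linear space. By the Hahn–Banach and Riesz theorems, a nonzero finite positive measure annihilates this space.

Let $\rho$ be its restriction to $[0,T]\times\mathcal K$. Let $S_T\in\mathbb R_+\mathcal K_T$ and $S_0\in\mathbb R_+\mathcal K_0$ be the integrals of $\Sigma$ over the other two pieces. Then $(\rho,S_T,S_0)\ne0$, and for all $P$,

$$\int\big(\langle P',\Sigma\rangle+\langle P,D\rangle\big)\,d\rho=\langle P(T),S_T\rangle-\langle P(0),S_0\rangle .$$

Put $\bar S(t)=S_0+\int_{[0,t]\times\mathcal K}D\,d\rho$. Taking $P$ constant gives $\bar S(T)=S_T$. Integration by parts then gives $\int\langle P',\Sigma\rangle\,d\rho=\int_0^T\langle P',\bar S\rangle\,dt$. Hence $\bar S\,dt$ is the time marginal of $\Sigma\,d\rho$.

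By (3.2),

$$d\big(e^{C_0t}\operatorname{tr}\bar S\big)\ge\tfrac12e^{C_0t}\rho(dt\times\mathcal K).$$

So $S_T=0$ would force $S_0=0$ and $\rho=0$. Therefore $\operatorname{tr}S_T>0$.

Extend $\bar S$ by $e^{tK}S_0e^{tK^\top}$ for $t<0$, and by $e^{(t-T)K}S_Te^{(t-T)K^\top}$ for $t>T$. By (2.1), every configuration $(\xi,K\xi,0)$ has zero defect. Hence the pair of measures $(\bar S\,dt,\,d\bar S)$ takes its values in $\mathcal C$ on all of $\mathbb R$.

**Step 2: normalization.** Add to $\bar S$ the curve $\alpha e^{tK}\operatorname{diag}(0,I_m)e^{tK^\top}$ with $\alpha>0$. The pair of measures stays in $\mathcal C$, and the upper left block of $\bar S(0-)$ stays zero. Since $\operatorname{tr}S_T>0$, for small $\alpha$ the new $\bar S(T)$ is a limit of matrices $\xi\xi^\top$ with $|y-Gx|\le\varepsilon|\xi|/2$. The trace is now bounded away from zero on $[-1,T+1]$. Multiplying by a constant, we make it at least $1$ there.

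**Step 3: smoothing.** Let $\bar S_\delta$ be the convolution of $\bar S$ with a standard nonnegative mollifier supported in $(-\delta,\delta)$. Then $(\bar S_\delta,\bar S_\delta')\in\mathcal C$ and $\bar S_\delta'=O(1/\delta)$. Put

$$\kappa=1+2\delta/T,\qquad \hat S(t)=\bar S_\delta(\kappa t-\delta),\qquad S=\hat S+\sqrt\delta\,I .$$

We have $\hat S(0)=\bar S(0-)+O(\delta)$, which gives (i) for small $\delta$.

Likewise $\hat S(T)=\bar S(T)+O(\delta)$. Take $\xi$ as in Step 2 with $\xi\xi^\top$ within $\delta$ of $\bar S(T)$. Then $S(T)-\xi\xi^\top$ is positive definite and of size $O(\sqrt\delta)$. Appending its square root to the columns of $\xi$ gives (ii).

For (iii), note that $(\hat S(t),\hat S'(t))$ is a limit of Gram data $(\Sigma,D)$ of configurations $(\xi,\kappa\eta,\sqrt\kappa\,\zeta)$ with $e(\xi,\eta,\zeta)=0$. By (3.2), $|\theta|=O(\delta^{-1/2})$. Their defect is therefore at most $2L(\kappa-1)|\theta|=O(\sqrt\delta)$. To a sufficiently close approximant, append the configuration

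$$\big(\Xi,\ \tfrac12(S'(t)-D)\,\Xi^{-1},\ 0\big),\qquad \Xi=(S(t)-\Sigma)^{1/2}.$$

This block has size $O(\delta^{1/4})$ uniformly in $t$, and the total Gram data are exactly $(S(t),S'(t))$. So (iii) holds for small $\delta$. ∎

For a partition $t_i=ih$ with $h=T/Q$, put

$$M_t=(W_{t\wedge t_{i+1}}-W_{t\wedge t_i})_{0\le i<Q}\in\mathbb R^{Qd}.$$

In the rest of Section 3, $C_L$ denotes constants that depend only on $L$.

**Proposition 3.** *Suppose that Assumption 2 fails, and let $\varepsilon>0$ be small in terms of $L$. There are a level $N_0$, a partition, and functions*

$$\psi(t,M)=(\psi^x;\psi^y),\qquad A(t,M)\in\mathcal A_{N_0},\qquad G(M)\in\mathcal G_{N_0},\qquad \tilde A(t,M),\qquad\tilde G(M)$$

*of $t\in[0,T]$ and $M\in\mathbb R^{Qd}$. They are bounded and smooth, with bounded derivatives, on each interval of the partition, and $\psi$ is continuous. They satisfy:*

*(i) $\tilde A-A$ and $\tilde G-G$ are linear maps of norm at most $C_L\varepsilon$, and $\tilde A-A$ does not act on $z$;*

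*(ii) $|\psi|\ge\frac12$, $|\psi^x(T,M)|\ge\frac1{4(1+L)}$ and $\psi^y(T,M)=\tilde G(M)\psi^x(T,M)$;*

*(iii) the linear FBSDE with coefficients $\tilde A(t,M_t)\theta$ and $\tilde G(M_T)x$, and with $X_0=0$, has a bounded solution $\Theta^*$ with $\xi^*_t=\psi(t,M_t)$.*

*Proof.* Take $S$ from Proposition 2, and let $c_i=(\xi_i,\eta_i,\zeta_i)$ be the configuration it gives at $t_i$. By (3.2), the $c_i$ are bounded independently of $h$ and of their levels. The constants in the $O(\cdot)$ terms below are also independent of $h$ and of the levels.

**Step 1: the noise as a rotation.** Replace $c_i$ by its $2^d$ sign changes, placed side by side and multiplied by $2^{-d/2}$. The Gram data are unchanged and the defect does not increase. Now $\xi_i(\zeta_i^j)^\top=0$, and $\zeta_i^j(\zeta_i^k)^\top=0$ for $j\ne k$.

We claim that, after appending zero columns, there are commuting skew-symmetric matrices $V_{i1},\dots,V_{id}$ with

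$$\xi_iV_{ij}=\zeta_i^j,\qquad \|V_{ij}\|=O(1).$$

Let $\hat\xi$ consist of $d$ blocks of $2\ell$ columns, each equal to $d^{-1/2}(S(t_i)^{1/2},\,0)$. Let $\hat V_j$ vanish outside the $j$th diagonal block, where it equals

$$\begin{pmatrix}0&U_j\\-U_j^\top&0\end{pmatrix},\qquad U_j=\sqrt d\,S(t_i)^{-1/2}\big(\zeta_i^j(\zeta_i^j)^\top\big)^{1/2}.$$

The rows of $\hat\xi,\hat\xi\hat V_1,\dots,\hat\xi\hat V_d$ have the same inner products as the rows of $\xi_i,\zeta_i^1,\dots,\zeta_i^d$. After padding with zeros, an orthogonal matrix therefore maps the first family to the second. Conjugating the $\hat V_j$ by it proves the claim.

Pad all configurations, and the terminal matrix $\xi_Q$ from Proposition 2(ii), to a common level $N_0$.

**Step 2: joining the configurations.** Put $w_i=\eta_i-\frac12\xi_i\sum_jV_{ij}^2$. Skew-symmetry gives $\xi_iw_i^\top+w_i\xi_i^\top=S'(t_i)$. So the Gram matrix $\Sigma_i$ of $\xi_i+hw_i$ equals $S(t_{i+1})+O(h^2)$. The matrix

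$$\xi_i^+=S(t_{i+1})^{1/2}\Sigma_i^{-1/2}(\xi_i+hw_i)=\xi_i+hw_i+O(h^2)$$

has the same Gram matrix as $\xi_{i+1}$. Rotate $c_1,\dots,c_{Q-1}$ and $\xi_Q$ successively, conjugating the $V_{ij}$ accordingly, so that $\xi_{i+1}=\xi_i^+$.

Let $a(t)$ interpolate the $\xi_i$ linearly. On $[t_i,t_{i+1})$,

$$c(t):=\Big(a,\ a'+\tfrac12a\sum_jV_{ij}^2,\ aV_{i1},\dots,aV_{id}\Big)=c_i+O(h).$$

Define the orthogonal matrix

$$\mathcal O(M)=\exp\Big(\sum_jV_{Q-1,j}M^{Q-1,j}\Big)\cdots\exp\Big(\sum_jV_{0j}M^{0j}\Big).$$

For $t\in[t_i,t_{i+1})$, the factors of $\mathcal O(M_t)$ with index above $i$ are the identity. Since the $V_{ij}$ commute for fixed $i$, Itô's formula shows that the value, drift and diffusion coefficients of $a(t)\mathcal O(M_t)$ are exactly $c(t)\mathcal O(M_t)$.

**Step 3: absorbing the defects.** Let $x_0$ be the upper block of $a(0)$, so that $|x_0|\le\varepsilon$. Put

$$\psi(t,M)=a(t)\mathcal O(M)-(x_0;0).$$

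Then $\psi^x(0,0)=0$, and $|\psi|\ge\frac12$ for small $h$ and $\varepsilon$.

Let $(\theta^*,F^*)$ be the configuration $c(t)\mathcal O(M)$ with its first entry replaced by $\psi$. Let $A_i$ attain the defect of $c_i$, and put $A(t,M)=A_i^{\mathcal O(M)}$. For small $h$ we have $|F^*-A\theta^*|\le(L+2)\varepsilon$. Define

$$\tilde A\theta=A\theta+\frac{\langle\psi,\xi\rangle}{|\psi|^2}\,(F^*-A\theta^*).$$

Then $\tilde A\theta^*=F^*$.

Let $G(M)$ be the rotation by $\mathcal O(M)$ of the map attached to $\xi_Q$. At time $T$ we have $|\psi^y-G\psi^x|\le C_L\varepsilon|\psi|$. For small $\varepsilon$ this gives $|\psi|\le2(1+L)|\psi^x|$. Define

$$\tilde Gx=Gx+\frac{\langle\psi^x,x\rangle}{|\psi^x|^2}\,(\psi^y-G\psi^x).$$

Properties (i) and (ii) follow from these formulas, and (iii) follows from Step 2. ∎

We can now prove the first main result.

**Theorem 4.** *Under Assumption 1, the following statements are equivalent.*

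*(a) Assumption 2 holds.*

*(b) There are $\varepsilon>0$ and $C$ such that every FBSDE in $\mathcal H_\varepsilon$, at every level, has a unique solution $\Theta$, and for all controls $v$,*

$$\|\Theta^v-\Theta\|^2\le C\,J(v).\tag{3.3}$$

*(c) There is one constant $C$ such that (3.3) holds for every FBSDE in $\mathcal H$, every solution $\Theta$ of it and every control.*

*(d) For some $\varepsilon>0$, no Markovian FBSDE in $\mathcal H_\varepsilon$ has two solutions with different values of $Y_0$.*

*(e) For some $\varepsilon>0$, every FBSDE in $\mathcal H_\varepsilon$ satisfies $\inf_vJ(v)=0$.*

*Proof.* Proposition 1, applied to $\mathcal H_\varepsilon$, shows that (a) implies (b). Clearly (b) implies (c), (d) and (e). We prove the three converses.

**Step 1: (c) implies (a).** Suppose that (a) fails, and use Proposition 3. The linear FBSDE with coefficients $A(t,M_t)$ and $G(M_T)$, and with $X_0=0$, belongs to $\mathcal H$ and has the solution $0$. Apply to it the control $v=(Y^*_0,Z^*)$.

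By Proposition 3(i) and Gronwall's inequality, $\|\Theta^v-\Theta^*\|\le C'\varepsilon\|\Theta^*\|$. Hence $J(v)\le C''\varepsilon^2\|\Theta^*\|^2$. Here $C'$ and $C''$ depend only on $L$ and $T$. For small $\varepsilon$ we also have $\|\Theta^v\|\ge\frac12\|\Theta^*\|>0$. Letting $\varepsilon\to0$ contradicts (c).

**Step 2: (d) implies (a).** Suppose again that (a) fails. We record $M_t$ in additional state variables. Let $\mu_t\in\mathbb R^{n\times Qd}$ have first row $M_t$ and all other rows zero. For $R\ge1$, put

$$\xi'_t=R\,e^{(t-T)K}(\mu_t;G_0\mu_t).$$

This process has drift $K\xi'_t$ and bounded deterministic diffusion coefficients. It therefore gives a solution $\Theta'$ of a Markovian FBSDE with Jacobians $A_0$ and $G_0$, a deterministic extra term in $\sigma$, and $X_0'=0$.

Let $\hat M(t,\xi')$ be the first row of $R^{-1}e^{(T-t)K}\xi'$. Then $\hat M(t,\xi'_t)=M_t$, and $\hat M(T,\cdot)$ depends only on $x'$.

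Choose a smooth compactly supported $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\sup|\Theta^*|]$ and satisfies $|s\chi'(s)|\le\varepsilon$. This is possible because $\int^\infty ds/s$ diverges. Couple the system above to a system at level $N_0$ with coefficients

$$
\begin{aligned}
F&=A_0\theta+\chi(|\theta|)\big(\tilde A(t,\hat M(t,\xi'))-A_0\big)\theta,\\
g&=G_0x+\chi(|x|)\big(\tilde G(\hat M(T,\xi'))-G_0\big)x .
\end{aligned}
$$

The derivative of $F$ in $\theta$ is within $C_L\varepsilon$ of $(1-\chi)A_0+\chi A\in\mathcal A_{N_0}$. Its derivative in $\xi'$ is uniformly $O(1/R)$, because $\chi$ has compact support. The same holds for $g$.

For large $R$ the joint system is thus a Markovian FBSDE in $\mathcal H_{C_L\varepsilon}$. Both $(0,\Theta')$ and $(\Theta^*,\Theta')$ solve it from the initial value $0$, and $|Y^*_0|\ge\frac12$. Since $\varepsilon$ is arbitrary, (d) fails.

**Step 3: (e) implies (a).** The transposes of the elements of $\mathcal A_N$ and $\mathcal G_N$ form a class $\mathcal H^\top$. It satisfies Assumption 1 with $n$ and $m$ interchanged.

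Suppose that (e) holds for $\mathcal H$ and (a) fails for $\mathcal H^\top$. Proposition 3 for $\mathcal H^\top$ gives $\tilde A$, $\tilde G$ and $\Theta^*$. Consider the FBSDE

$$F=\tilde A(t,M_t)^\top\theta,\qquad g(x)=\tilde G(M_T)^\top x+X_T^*,\qquad X_0=0,$$

which belongs to $\mathcal H_{C_L\varepsilon}$. For any control, $\langle X,Y^*\rangle-\langle Y,X^*\rangle$ starts at $0$. Its drift is $\langle\tilde A^\top\Theta^v,\Theta^*\rangle-\langle\Theta^v,\tilde A\Theta^*\rangle=0$. Hence $\mathbb E\langle Y_T-\tilde G^\top X_T,X^*_T\rangle=0$, and so

$$J(v)\ge\mathbb E|X_T^*|^2>0\quad\text{for all }v.$$

For small $\varepsilon$ this contradicts (e). Thus (e) for $\mathcal H$ implies (a), and hence (e), for $\mathcal H^\top$. Applying the same implication to $\mathcal H^\top$ gives (a) for $\mathcal H$. ∎

### 3.3 Case 3: Nondegenerate noise

In each fixed dimension, ellipticity can replace monotonicity. We use Delarue's theorem [5] in the following form. Let the coefficients be Markovian and Lipschitz in $\theta$. Let $g$ and $\sigma$ be bounded, and let $|b|+|f|\le C(1+|y|+|z|)$. Let $\sigma$ be square, continuous, independent of $z$ and uniformly nondegenerate. Then the FBSDE has a unique solution on every interval, and $Y_t=u(t,X_t)$ with $u$ bounded and Lipschitz in $x$.

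We now show that this mechanism does not survive in high dimension. Let $B$ be a standard Brownian motion in $\mathbb R^{n\times N}$, independent of $W$, and consider

$$dX_t=b\,dt+\sigma\,dW_t+dB_t,\qquad dY_t=-f\,dt+Z_t\,dW_t+Z^B_t\,dB_t,\qquad Y_T=g(X_T).\tag{3.4}$$

The process $Z^B$ is part of the control and of the norm. It does not enter the coefficients.

**Assumption 3.** We have $0\in\mathcal G_1$. For every $A\in\mathcal A_N$, the $\sigma$-part of $A$ does not act on $z$, and the map $(\xi,z)\mapsto A(\alpha\xi,\alpha'z)$ lies in $\mathcal A_N$ for all $\alpha,\alpha'\in[0,1]$.

This holds for classes given by Lipschitz bounds and nonnegative one-sided bounds, when $\sigma$ is independent of $z$.

**Theorem 5.** *Let Assumptions 1 and 3 hold.*

*(i) If Assumption 2 holds, there are $\varepsilon>0$ and $C$ such that (3.3) holds for all solutions of all equations (3.4) with coefficients in $\mathcal H_\varepsilon$.*

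*(ii) If Assumption 2 fails, then for every $\varepsilon>0$ there are $c,C>0$ with the following property. At every sufficiently large level $N$ there is a Markovian equation (3.4) with coefficients in $\mathcal H_\varepsilon$, with $\sigma$ independent of $z$, and with all entries of $b,\sigma,f,g$ bounded by $C$. It has a unique solution, and some control $v$, given by a feedback of $(t,X_t)$, satisfies*

$$J(v)\le e^{-cN},\qquad |Y^v_0-Y_0|^2\ge cN .$$

*Proof.* Taking $\xi=0$ in (2.2) gives $\langle P(t)(0;z),(0;z)\rangle\ge|z|^2$. So $B$ only adds a term at least $|\delta Z^B|^2$ to the drift in Step 1 of Proposition 1. This proves (i).

For (ii), we first treat a fixed level with small noise $\nu\,dB$, where $0<\nu\le1$.

**Step 1: coefficients that are flat near two solutions.** Use Proposition 3, and take $\mu_t$ as in the proof of Theorem 4. Introduce the auxiliary system $dX'=R\,d\mu_t+\nu\,dB'$ with $X_0'=0$ and with zero generator and terminal function. The first row of $X'/R$ is

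$$M^\nu_t=M_t+(\nu/R)B''_t,$$

where $B''$ is the first row of $B'$.

Apply Itô's formula to $\psi(t,M^\nu_t)$. Its drift and its $dW$-coefficients define functions $F^\nu(t,M)$ and $z^*(t,M)$. They are bounded and Lipschitz in $M$, uniformly in $\nu\le1$ and $R\ge1$. Put

$$\Delta^\nu(t,M)=F^\nu(t,M)-\tilde A(t,M)\big(\psi(t,M),z^*(t,M)\big).$$

Proposition 3(iii) gives $\Delta^0(t,M_t)=0$. Therefore

$$|\Delta^\nu(t,M^\nu_t)|\le C(\nu^2+\nu|B''_t|).\tag{3.5}$$

Let $r_0=1/(16(1+L))$. Choose smooth functions $\chi,\chi_0,\chi_1$ with values in $[0,1]$ as follows:

- $\chi$ has compact support, equals $1$ on $[0,\,1+\sup|\psi|+\sup|z^*|]$, and satisfies $|s\chi'(s)|\le\varepsilon$.
- $\chi_0$ vanishes beyond $r_0$, equals $1$ on some $[0,r]$ with $r>0$, and satisfies $|s\chi_0'(s)|\le\varepsilon$.
- $\chi_1$ vanishes on $[0,r_0]$, equals $1$ beyond $2r_0$, and satisfies $|\chi_1'|\le2/r_0$.

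Define

$$\pi(\xi;\psi)=\chi(|\xi|)\xi-\chi_0(|\xi|)\xi-\chi_0(|\xi-\psi|)(\xi-\psi).$$

This map is bounded. Since $|\psi|\ge4r_0$, it equals $0$ for $|\xi|\le r$ and equals $\psi$ for $|\xi-\psi|\le r$. At every point, its derivative in $\xi$ is within $\varepsilon$ of $\alpha I$ for some $\alpha\in[0,1]$. The same holds for $\pi(x;\psi^x(T,M))$.

Let $\tau$ be the projection onto the ball of radius $\varepsilon$. With $M$ the first row of $x'/R$, put

$$
\begin{aligned}
F&=\tilde A(t,M)\big(\pi(\xi;\psi(t,M)),\ \chi(|z|)z\big)+\chi_1(|\xi|)\,\tau(\Delta^\nu(t,M)),\\
g&=\tilde G(M)\,\pi(x;\psi^x(T,M)).
\end{aligned}
$$

These functions are bounded uniformly in $\nu$, and $\sigma$ does not depend on $z$. By Assumption 3 and convexity, their derivatives in $\theta$ and $x$ are within $C_L\varepsilon$ of $\mathcal A_{N_0}$ and $\mathcal G_{N_0}$. Their derivatives in $x'$ are $O(1/R)$. Fix $R$ so large that the joint system, at level $N_1=N_0+Qd$, has coefficients in $\mathcal H_{C_L\varepsilon}$. We start it from $X_0=0$.

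**Step 2: two controls with exponentially small loss.** The first control is zero. As long as $|\nu B_t|\le r$, the main state is $\xi_t=(\nu B_t;0)$ and $F$ vanishes. If this lasts until $T$, the terminal residual is zero.

The second control starts from $\psi^y(0,0)$ and uses the $dW$- and $dB''$-coefficients of $\psi^y(t,M^\nu_t)$. It is zero on the auxiliary system. Put

$$e_t=\nu B_t-\frac\nu R\int_0^t\partial_M\psi^x(s,M^\nu_s)\,dB''_s .$$

Suppose that $|e_t|\le r$ and that the right side of (3.5) is at most $\varepsilon$. Then $F=F^\nu$ at the state $\psi(t,M^\nu_t)+(e_t;0)$. By uniqueness for the forward equation, this is the controlled state for as long as both bounds hold. If they hold until $T$, then $g=\tilde G\psi^x=\psi^y=Y_T$, and the residual is again zero.

By the exponential martingale inequality, the exceptional events have probability at most $Ce^{-c/\nu^2}$. The residuals have uniformly bounded fourth moments, because $f$, $g$ and the controls are bounded. By the Cauchy–Schwarz inequality, both losses are at most $Ce^{-c/(2\nu^2)}$. The two initial values of $Y$ differ by at least $\frac12$.

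**Step 3: particles.** Take $N_2$ particles, each of level $N_1$ and each with its own additive noise of unit size. Give every particle the coefficients of Step 1 with $\nu=N_2^{-1/2}$, evaluated at the average of all particles.

The Jacobian of this system is a rotation of the direct sum of the Jacobian in Step 1 and $0$. So it belongs to $\mathcal H_{C_L\varepsilon}$, and its entries are bounded independently of $N_2$. The average follows the system of Step 1.

Apply either control of Step 2 to all particles. This gives two controls with loss at most $CN_2e^{-cN_2/2}$, whose initial values are at squared distance at least $N_2/4$.

Adjoining $W$ to the forward state makes the diffusion matrix square, bounded and uniformly nondegenerate. Delarue's theorem, applied backward on the intervals of the partition, gives a unique solution. At least one of the two controls then satisfies $|Y_0^v-Y_0|^2\ge N_2/16$.

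For general $N$, take $N_2=\lfloor N/N_1\rfloor$ and add columns with zero coefficients. Renaming $\varepsilon$ and $c$ completes the proof. ∎

### 3.4 Case 4: Lipschitz and one-sided bounds

We now decide Assumption 2 for the class used in [3, 14], with the constants numbered as in [14]. We take $n=m=1$. Equations in which $X$ and $Y$ have different dimensions are included by adding uncoupled coordinates.

**Assumption 4.** Let $k_1,\dots,k_8\ge0$, $\lambda_1,\lambda_2\in\mathbb R$ and $k_0\ge\max(|\lambda_1|,|\lambda_2|)$. The class $\mathcal H$ consists of all linear maps whose blocks satisfy

$$\|b_x\|,\|f_y\|\le k_0,\qquad\langle b_xx,x\rangle\le\lambda_1|x|^2,\qquad\langle f_yy,y\rangle\le\lambda_2|y|^2,$$

$$\|b_y\|\le k_1,\quad\|b_z\|\le k_2,\quad\|f_x\|\le k_3,\quad\|f_z\|\le k_4,\quad\|G\|\le k_8,$$

$$|\sigma(\theta)|^2\le k_5^2|x|^2+k_6^2|y|^2+k_7^2|z|^2 .$$

For $0\le p<1/k_7$, with $1/0=\infty$, put

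$$H(p)=k_3+\Big(\lambda_1+\lambda_2+\frac{k_5^2}2\Big)p+k_1p^2+\frac{k_6^2}2p^3+\frac{p\,(k_4+k_2p)^2}{2(1-k_7^2p^2)} .$$

If $k_7k_8\ge1$, set $T^*=0$. Otherwise let $T^*$ be the lifetime in $[0,1/k_7)$ of the solution of $p'=H(p)$ with $p(0)=k_8$. Thus

$$T^*=\int_{k_8}^{1/k_7}\frac{dp}{H(p)}$$

if $H>0$ on $[k_8,1/k_7)$, and $T^*=\infty$ if not.

**Theorem 6.** *Under Assumption 4, the equivalent statements of Theorem 4 hold if and only if $T<T^*$. In that case $P$ and $C$ can be chosen independently of $d$ as well as $N$.*

*Proof.* **Step 1: sufficiency.** Let $T<T^*$. For small $\delta>0$, the equation

$$-p'=H(p)+\delta,\qquad p(T)=k_8+\delta$$

has a solution on $[0,T]$ with values in $(0,1/k_7)$. We take $\langle P\xi,\xi\rangle=a(t)(|y|^2-p(t)^2|x|^2)$, where $a>0$ and $a'=\alpha a$ with $\alpha$ to be chosen. Then (2.3) holds up to a positive factor.

The left side of (2.2), divided by $a$, is at least

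$$
\begin{aligned}
&\alpha(|y|^2-p^2|x|^2)-2pp'|x|^2-2\lambda_2|y|^2-2k_3|x||y|\\
&\quad-p^2\big((2\lambda_1+k_5^2)|x|^2+2k_1|x||y|+k_6^2|y|^2\big)\\
&\quad+(1-k_7^2p^2)|z|^2-2|z|\big(k_4|y|+k_2p^2|x|\big).
\end{aligned}\tag{3.6}
$$

For small $\delta'>0$, the last line is at least

$$\delta'|z|^2-\frac{(k_4|y|+k_2p^2|x|)^2}{1-k_7^2p^2-\delta'} .$$

Apart from the terms $\alpha(|y|^2-p^2|x|^2)$ and $\delta'|z|^2$, we are left with a quadratic form $\Phi_t(|x|,|y|)$. Its mixed coefficient is nonpositive, and $\Phi_t(1,p)=2p\delta-O(\delta')$, which is positive for small $\delta'$.

The inequality $2|x||y|\le p|x|^2+|y|^2/p$ gives $\Phi_t\ge c_1|x|^2+c_2|y|^2$. Here $c_1$ and $c_2$ are continuous, and $c_1+c_2p^2=\Phi_t(1,p)$. Choose $\alpha=(c_1-c_2p^2)/(2p^2)$. Then (3.6) is at least

$$\tfrac12\Phi_t(1,p)\big(|x|^2+|y|^2/p^2\big)+\delta'|z|^2 .$$

A multiple of $P$ therefore satisfies Assumption 2. Nothing here depends on $d$.

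**Step 2: necessity.** Let $P$ satisfy Assumption 2. The class is invariant under changing the signs of $y,z,f,g$ together. Averaging over this symmetry, we may assume that $P=\operatorname{diag}(-q,a)$.

Take $\xi=0$ in (2.2), first with $\sigma=0$ and then with $\sigma=k_7z$. This gives $a\ge1$ and $a-k_7^2q\ge1$. By (2.3), $q(T)>k_8^2a(T)$.

On the largest interval ending at $T$ on which $q>0$, put $p=\sqrt{q/a}<1/k_7$. Test (2.2) at level one with

$$x=1,\qquad y=p,\qquad z^1=\frac{p(k_4+k_2p)}{1-k_7^2p^2},\qquad z^j=0\quad(j>1).$$

Use $b=\lambda_1x+k_1y+k_2z^1$, $f=k_3x+\lambda_2y+k_4z^1$, and a linear $\sigma$ that attains its bound at this point. The lower bound (3.6) is then attained, and it equals $2p(-p'-H(p))$. Hence

$$-p'>H(p)\ge(\lambda_1+\lambda_2)p .$$

So $p$ cannot reach zero, and it is defined on all of $[0,T]$. By comparison, the solution that defines $T^*$ stays below $p(T-s)<1/k_7$ at every time $s\le T$. Therefore $T<T^*$. ∎

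*Remark.* Suppose that all $k_i$ are positive, $k_0>\max(|\lambda_1|,|\lambda_2|)$ and $T>T^*$. Then $T>T^*$ remains true for slightly smaller constants. Theorem 4, applied to the smaller class, gives a Markovian equation with two solutions that satisfies Assumption 4 itself.

## 4 Error estimates for the three algorithms

### 4.1 Algorithms 1 and 2: Feedback of $(X,Y)$ and feedback of $X$

On a uniform grid of step $h$, consider

$$
\begin{aligned}
X_{i+1}&=X_i+b(t_i,X_i,u_i,Z_i)h+\sigma(t_i,X_i,u_i,Z_i)\Delta W_i,\\
Y_{i+1}&=Y_i-f(t_i,X_i,Y_i,Z_i)h+Z_i\Delta W_i .
\end{aligned}
$$

Algorithm 1 of [14] takes $u_i=Y_i$ and $Z_i=\phi_i(X_i,Y_i)$. Algorithm 2 takes both $u_i$ and $Z_i$ to be networks with input $X_i$. We allow any constant $Y_0$ and any square-integrable $\mathcal F_{t_i}$-measurable $u_i,Z_i$.

Let $\Theta^h$ be the continuous-time Euler interpolation, and put

$$\mathrm{loss}=\mathbb E|Y^h_T-g(X^h_T)|^2+h\sum_i\mathbb E|Y_i-u_i|^2 .$$

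**Proposition 7.** *Let Assumption 2 hold. Consider a Markovian FBSDE in $\mathcal H$ such that, for some $\varrho$,*

$$|X_0|+|g(0)|+\sup_t|F(t,0)|\le\varrho,\qquad|F(t,\theta)-F(s,\theta)|\le L(\varrho+|\theta|)|t-s|^{1/2}.$$

*There are $h_0$ and $C$, depending only on $L$, $T$ and $P$, such that for $h\le h_0$,*

$$\|\Theta^h-\Theta\|^2\le C(\mathrm{loss}+\varrho^2h).$$

*Proof.* As in [19], we regard $\Theta^h$ as a perturbed solution in continuous time. On $[t_i,t_{i+1})$ its residual satisfies

$$|r_t|\le C\big(|u_i-Y_i|+|\xi^h_t-\xi^h_{t_i}|+\sqrt h\,(\varrho+|\Theta^h_{t_i}|)\big),$$

and

$$\mathbb E|\xi^h_t-\xi^h_{t_i}|^2\le Ch\,\mathbb E\big(\varrho^2+|\Theta^h_{t_i}|^2+|u_i-Y_i|^2\big).$$

Hence (3.1) gives $\|\Theta^h-\Theta\|^2\le C(\mathrm{loss}+h\varrho^2+h\|\Theta^h\|^2)$.

Applying (3.1) to the constant triple $(X_0,0,0)$ gives $\|\Theta\|\le C\varrho$. So $\|\Theta^h\|^2\le2\|\Theta^h-\Theta\|^2+C\varrho^2$. For small $h$, the term $h\|\Theta^h-\Theta\|^2$ is absorbed into the left side. ∎

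No bound on the networks, their Lipschitz constants or their moments enters the constant.

### 4.2 Algorithm 3: Picard iteration

Let $\Theta^0$ be any triple of finite norm. For $k\ge1$, choose any control, and let $\Theta^k$ solve

$$
\begin{aligned}
dX^k_t&=b(t,X^k_t,Y^{k-1}_t,Z^{k-1}_t)\,dt+\sigma(t,X^k_t,Y^{k-1}_t,Z^{k-1}_t)\,dW_t,\qquad X_0^k=X_0,\\
dY^k_t&=-f(t,\Theta^k_t)\,dt+Z^k_t\,dW_t .
\end{aligned}
$$

Put $J_k=\mathbb E|Y^k_T-g(X^k_T)|^2$. Convergence was treated in [14] for sufficiently small $T$. Because our estimate is dimension-free, we can regard the whole sequence of iterates as a single FBSDE.

**Proposition 8.** *Let Assumption 4 hold with $T<T^*$. There are $q\in(0,1)$ and $C$, independent of $N$ and $d$, such that for every FBSDE in $\mathcal H$,*

$$\|\Theta^k-\Theta\|^2\le C\Big(q^k\|\Theta^0-\Theta\|^2+\sum_{i=1}^kq^{k-i}J_i\Big).$$

*Proof.* Let $w>1$. For variables $(\theta^1,\dots,\theta^k)$ at level $kN$, with $y^0=z^0=0$, define

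$$b^i=w^i\big[b(t,X_t+w^{-i}x^i,\,Y_t+w^{1-i}y^{i-1},\,Z_t+w^{1-i}z^{i-1})-b(t,\Theta_t)\big].$$

Here superscripts number the blocks. Define $\sigma^i$ in the same way, and put

$$f^i=w^i\big[f(t,\Theta_t+w^{-i}\theta^i)-f(t,\Theta_t)\big],\qquad g^i=w^i\big[g(X_T+w^{-i}x^i)-g(X_T)\big].$$

This system has the solution $0$. The shift of blocks has norm at most one, so the system satisfies Assumption 4 with $k_1,k_2,k_6,k_7$ multiplied by $w$. Fix $w$ so close to $1$ that it lies in a class $\mathcal H_\varepsilon$ satisfying Assumption 2. This choice does not depend on $k$.

The process $(w^i(\Theta^i-\Theta))_{1\le i\le k}$ follows these dynamics, except for a residual in the first block of squared norm at most $C\|\Theta^0-\Theta\|^2$. Its terminal loss is $\sum_iw^{2i}J_i$. Apply (3.1), keep the last block, and put $q=w^{-2}$. ∎

Every solution is a fixed point of the exact iteration. By the remark after Theorem 6, the horizon in Proposition 8 therefore cannot be increased in general.

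## 5 Examples

### 5.1 Example 1. The rotation mechanism

In Assumption 4, take $k_1=k_8=1$, $k_4=\kappa>0$, and all other constants zero. Then $H(p)=p^2+\kappa^2p/2$, and

$$T^*=\frac2{\kappa^2}\log\Big(1+\frac{\kappa^2}2\Big).$$

Identify $\mathbb R^2$ with $\mathbb C$, and take

$$b=e^{-\mathrm i\kappa W_t}y,\qquad\sigma=0,\qquad f=-\mathrm i\kappa z,\qquad g(x)=e^{\mathrm i\kappa W_T}x,\qquad X_0=0 .$$

For $T=T^*$ this equation has, besides zero, the solution

$$X_t=\int_0^te^{-\kappa^2s/2}ds,\qquad Y_t=e^{\mathrm i\kappa W_t-\kappa^2t/2},\qquad Z_t=\mathrm i\kappa Y_t .$$

In dimension one, the dominating ODE of [9] for this class is $p'=p^2$, with lifetime $1$ for every $\kappa$. In contrast, $T^*\to0$ as $\kappa\to\infty$. So the one-dimensional criterion does not extend to systems.

### 5.2 Example 2. An exponentially misleading loss

For $k=1,\dots,N$, take $dX^k=Y^kdt+dB^k$, $X_0=0$, $f=0$ and $g^k(x)=\varphi(\bar x)$. Here $\bar x$ is the mean of the coordinates and $\varphi(s)=\max(-1,\min(s,1))$.

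Delarue's theorem gives a unique solution for every $T$, and $Y_0=0$ by symmetry. Here $T^*=1$, so for $T<1$ the loss controls the error uniformly in $N$.

For $T>1$, use the constant control $Y=(1,\dots,1)$. Its squared error at time zero is $N$. The mean $\bar X_T$ is Gaussian with expectation $T$ and variance $T/N$. Hence

$$J\le4N\,\mathbb P(\bar X_T<1)\le4N\exp\Big(-\frac{N(T-1)^2}{2T}\Big).$$

### 5.3 Example 3. A class without a decoupling field

Take $d=1$ and, in each coordinate, $b=-y$, $f=y$, $\sigma=z+1$ and $g(x)=-x/3$. Let $\mathcal H$ consist of the corresponding Jacobians. Then $X_t-Y_t=X_0-Y_0+W_t$. For $T\ne\log4$ there is a solution, and it satisfies $Y_t=-\frac14e^{T-t}(X_t-Y_t)$.

If a control differs from this solution by $(\delta Y_0,\delta Z)$, then

$$J=\tfrac19(4e^{-T}-1)^2|\delta Y_0|^2+\tfrac{16}9\,\mathbb E\int_0^Te^{2(t-T)}|\delta Z_t|^2dt .$$

By Theorem 4(c), Assumption 2 holds for every $T\neq\log4$. It fails for $T=\log4$, where every $Y_0$ gives a solution from $X_0=0$. The good horizons of a class therefore need not form an interval.

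For $T>\log4$, we have $X_t=0$ at $t=T-\log4$, while $Y_t$ is random. So quadratic monotonicity also covers equations for which $Y_t$ is not a function of $X_t$.

## 6 Conclusions

For convex dimension-free classes of fully-coupled FBSDEs, three properties coincide: quadratic monotonicity, well-posedness under small perturbations of the class, and a dimension-free bound of the error by the terminal loss. For classes of Lipschitz type without quadratic monotonicity, ellipticity can restore uniqueness, but the loss may understate the error by an exponential factor. Under the standard Lipschitz and one-sided bounds the dividing line is the explicit horizon $T^*$.

These are worst-case statements about classes in which both $X$ and $Y$ may be vectors. A particular equation, or the subclass with scalar $Y$, may behave better. The results concern what a small loss certifies, and they do not bound the network size or training time needed to reach it.
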